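# Stable political districting with k − 1 county splits

Claude

*Autonomous unpublished manuscript*

Redistricting folklore offers k − 1 county splits as the budget for drawing k contiguous, equally populated districts. We ask when a rule can keep to this budget for every census while reacting only slightly when one person moves. We work with county-level sketches. For each county graph and each k, either some rule reassigns at most k people per move, or every rule sometimes reassigns a constant fraction of the state. The first case holds for all k if and only if the county graph has a Hamiltonian path. In triangle-free graphs with two leaves and maximum degree Δ ≥ 3, the path is already necessary for 2Δ − 1 districts, and this bound is sharp. As a consequence, there is a planar map on which k − 1 splits always suffice but cannot be chosen stably for any k ≥ 5.

## 1. Introduction

Census counts are not exact. People are missed or counted twice, and the published figures are perturbed to protect privacy. If a state entrusts its districts to an algorithm, its residents may reasonably expect that a tiny correction to the counts will not produce a very different map.

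Shahmizad and Buchanan (2025) give an algorithm that minimizes county splits. Its middle step finds a *sketch*, which records how much of each county goes to each district. They also show that the folklore figure of k − 1 splits can be too high or too low for a given census. We study how a sketch must vary when the census does.

To illustrate, consider a square state with four counties (Northwest, Northeast, Southeast, Southwest) that is to be divided into two districts of 100 people. With populations (51, 49, 50, 50), the only plan without splits separates north from south. Now move one person from Northwest to Southeast. The only plan without splits separates east from west, and about half of the state changes districts.

Allowing one split repairs this. List the counties along a path and fill the districts from left to right. This works on any *traceable* graph, meaning one with a Hamiltonian path. It uses at most k − 1 splits, and a one-person move shifts each boundary by at most one person. No smaller budget can serve every census of a populous state. Some censuses have no nontrivial county clustering, and weak split duality then requires k − 1 splits (Carter et al. 2020, Shahmizad and Buchanan 2025).

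Let G be the county graph, with n counties, and let P be the ideal district population.

**Definition 1.** A *rule* assigns to every census of kP people a contiguous sketch with at most k − 1 county splits and with district populations within h of P. Its *sensitivity* is the largest number of people reassigned when one person moves to another county, after the most favorable renumbering of the districts. We call G *k-stable* if there is a constant Λ such that, for every P, some rule with h = 0 has sensitivity at most Λ.

Which county graphs are stable? If k − 1 splits are always attainable, can they be attained stably? Is there anything better than going from left to right? We find that, once there are enough districts, the left-to-right rule cannot be improved: it applies to every stable graph, and it achieves the least possible Λ.

**Outline.** Section 2 gives background and notation. Section 3 proves that the best sensitivity is either at most k or at least a constant times P/(h + 1). Section 4 proves that G is k-stable for all k exactly when it is traceable, and studies how many districts are needed to force the path. Section 5 characterizes 2-stable graphs and shows that 3-connected planar graphs are 3-stable. It also shows that recognizing k-stable planar graphs is NP-hard for each fixed k ≥ 3. Section 6 concludes.

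## 2. Background and Literature Review

### 2.1. Related Work

Carter et al. (2020) and Shahmizad and Buchanan (2025) treat one census at a time. So does the theorem of Győri (1978) and Lovász (1977), which partitions a k-connected graph into k connected parts of prescribed sizes. To our knowledge, stability under a budget of splits has not been studied.

The closest graph-theoretic question comes from fair division. Bilò et al. (2022) asked whether only traceable graphs guarantee connected, almost envy-free allocations for every number of agents. Bousquet et al. (2026) showed that the answer is no when agents share a valuation. Existence does not force traceability in our setting either (Corollary 1), but stability does.

The closest notion of stability is the switching cost of memoryless worker-task assignment (Berger et al. 2022), which has no contiguity constraint. Their lower bound uses Ramsey theory, as does our Proposition 1.

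Several tools are borrowed. The link between continuous sections and polyhedral subdivisions is familiar from fiber polytopes (Billera and Sturmfels 1992). We use results on mixed subdivisions due to Santos (2005) and Ardila and Ceballos (2013). Our closed sets form convex geometries in the sense of Edelman and Jamison (1985), and our three-district rule uses Schnyder woods (Schnyder 1990, Felsner 2001). What is new is the effect of contiguity on these subdivisions and its consequences for districting.

### 2.2. Terminology and Notation

Let G = (C, E) be connected, with n = |C| ≥ 2. Let k ≥ 2, h ≥ 0, and P > n/k be integers. A *census* is a vector p of positive integers with p(C) = kP, where $p(S)=\sum_{c\in S}p_c$. Two censuses are *neighbors* if they differ by moving one person.

A *sketch* consists of connected sets $D_1,\dots,D_k\subseteq C$ and a nonnegative matrix $z=(z_{cj})$. The row sums are p, the column sums lie in [P − h, P + h], and $z_{cj}>0$ only if $c\in D_j$. The number of county splits is $\sum_j|D_j|-n$.

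As in the Sketch model of Shahmizad and Buchanan, a district may hold an empty piece of a county, which counts toward the splits. Every detailed plan has a sketch, so our impossibility results also apply to detailed plans.

The sensitivity of a rule is the maximum, over sketches z, z′ assigned to neighboring censuses, of

$$d(z,z')=\min_{\pi}\ \tfrac12\sum_{c,j}\left|z_{cj}-z'_{c\pi(j)}\right|,$$

where π ranges over permutations of [k]. Sensitivity is at least one, because two row sums change.

## 3. Stability and County Orders

In this section, we show that a stable rule ranks the counties once for each pair of districts. We begin with a continuous model in which each district has population one.

### 3.1. Selections

Let $e_c$ be the unit vector of county c. Write $\Delta_S=\operatorname{conv}\{e_c:c\in S\}$ and $\Omega=k\Delta_C$. An *allocation* for p ∈ Ω is a nonnegative matrix with row sums p, column sums one, and at most n + k − 1 positive entries. We view its support as a county-district incidence graph.

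A *selection* is a continuous map that assigns an allocation z(p) to each p ∈ Ω. An *unnumbered selection* is defined in the same way, but with matrices taken up to column permutation and continuity measured by d.

Call p *generic* if p(S) is not an integer for any nonempty proper S ⊂ C. The counties in a component of the support have integer total population. So at a generic point the support is connected, and hence is a spanning tree.

Let T be an incidence forest in which each district j has a nonempty set $T_j$ of counties, and put

$$R_T=\Delta_{T_1}+\dots+\Delta_{T_k}.$$

Each $p\in R_T$ has exactly one allocation supported in T, and it depends affinely on p. Thus $R_T$ is a product of simplices whose faces come from subforests. If T is a spanning tree, deleting an edge shows that the corresponding entry equals ±(p(S) − m) for some S ⊆ C and some integer m.

A polyhedral subdivision of Ω into such cells is a *fine mixed subdivision* if the summands are numbered compatibly. This means that, whenever one cell is a face of another, each of its summands is a face of the corresponding summand. Santos (2005, Lemma 2.5 and Theorem 2.6) proves that the summands can always be numbered in this way.

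**Lemma 1.** *For any selection z, the polytopes $R_T$ given by the supports of its values form a fine mixed subdivision of Ω, and z is supported in T throughout $R_T$. Every unnumbered selection can be numbered to give a selection.*

*Proof.* We treat both kinds together, reading supports up to renumbering in the unnumbered case. Suppose that some value of z has a spanning tree T as its support. Consider the interior points of $R_T$ at which z is supported in T. This set is nonempty, and it is relatively closed by continuity. It is also open, because at nearby points the support contains T and has no room for another edge. So z is supported in T on the whole interior, and by continuity on all of $R_T$.

These finitely many polytopes cover the generic points and therefore cover Ω. In the relative interior of a face $R_{T'}$, the support of z is exactly T′. So distinct faces have disjoint relative interiors, and we have a polyhedral subdivision. If z is numbered, its numbering is compatible. Otherwise, take the numbering given by Santos. The resulting affine maps agree on common faces and define a selection. □

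### 3.2. Orders and Closed Sets

Fix a selection. At a vertex of its subdivision, every district lies within one county. Along an edge, exactly one district passes from one county to another. In particular, along the side of Ω from $ke_u$ to $ke_v$, the districts pass from u to v one at a time.

For distinct districts j and l, write $u<_{jl}v$ if l leaves u before j does. Each $<_{jl}$ is a linear order on C (Ardila and Ceballos 2013, Theorem 5.6). Two properties follow from the definition.

- **(O1)** The order $<_{lj}$ is the reverse of $<_{jl}$.
- **(O2)** If $u<_{ij}v$ and $u<_{jl}v$, then $u<_{il}v$.

**Lemma 2.** *If $z_{uj}(p)>0$ and $z_{vl}(p)>0$, with u ≠ v and j ≠ l, then $u<_{jl}v$.*

*Proof.* The cell containing p has a vertex at which j lies in u and l lies in v. Let φ denote the population outside {u, v}. If φ > 0 at this vertex, the segment toward $ke_u$ begins in some cell, so an edge of that cell leaves the vertex and decreases φ. This edge moves a district from a third county into u or v, so it moves neither j nor l. Repeating, we reach the side from $ke_u$ to $ke_v$ with j in u and l in v. □

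For nonempty A ⊆ C, define

$$H_j(A)=\{w\in C:\ \text{for every } l\ne j \text{ there is } a\in A \text{ with } w\le_{jl}a\}.$$

Call A *j-closed* if $H_j(A)=A$. Equivalently, A is an intersection of initial segments of the orders $<_{jl}$, l ≠ j.

**Lemma 3.** *For a selection, the following are equivalent.*

1. *At every generic p, each district's counties are connected in G.*
2. *For every j, every j-closed set is connected in G.*
3. *At every positive p, each district's counties are connected in G.*

*Proof.* Assume (1), and let u, v be distinct members of a j-closed set A. On the side from $ke_u$ to $ke_v$, take the midpoint of the edge along which j moves. Choose a generic p near it. At p, district j contains both u and v, and every other district contains at least one of them. By Lemma 2, district j lies in $H_j(\{u,v\})\subseteq A$. So A contains a u–v path, proving (2).

Assume (2), and let p be positive. A county outside district j belongs to some district l. By Lemma 2, it follows all of j's counties in $<_{jl}$. So j's counties form a j-closed set, proving (3). Finally, generic points are positive, so (3) implies (1). □

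We call such a selection *contiguous*.

### 3.3. A Dichotomy

**Theorem 1 (Dichotomy).** *The graph G is k-stable if and only if it has a contiguous selection. In that case, for every P there is a rule with h = 0, integer entries, no empty pieces, and sensitivity at most min{k, n − 1}. Otherwise, there is γ = γ(G, k) > 0 such that every rule, for every P and h, has sensitivity at least γP/(h + 1).*

*Proof.* Given a contiguous selection z, assign the matrix Pz(p/P) to census p. Its support is a forest, so it is integral and has at most k − 1 splits. Its districts are connected by Lemma 3.

Full-dimensional cells are defined by inequalities ±(p(S) − m) ≥ 0 with m an integer. Between two scaled neighboring censuses, each p(S) is constant or moves between consecutive multiples of 1/P. So a full-dimensional cell $R_T$ containing their midpoint contains both. The two sketches then differ by ±1 alternately along a path of T. This path contains at most min{k, n − 1} districts, which bounds the sensitivity.

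To finish, it suffices to construct a contiguous selection from any sequence of rules whose sensitivities Λ satisfy Λ(h + 1)/P → 0. Since Λ ≥ 1, we have P → ∞ and h/P → 0. For generic p, round Pp to a census, changing each coordinate by at most one. Let $F_P(p)$ be the matrix assigned to this census, divided by P. We claim that, for generic p and q,

$$\limsup\ d(F_P(p),F_P(q))\le(n+k)\,\|p-q\|_1. \tag{1}$$

Below, implied constants may depend on n, k, p, and q. For i = 0, …, P, round Pp + i(q − p) to a census $p^i$. Consecutive censuses differ by O(1) moves, so their sketches differ by O(Λ).

Call i *bad* if $p^i(S)$ is within kh of a multiple of P for some nonempty proper S, and *good* otherwise. Along the segment from p to q, the population of S is either a noninteger constant or has nonzero slope. So there are O(h + 1) bad indices, and 0 and P are good when P is large.

At a good index the support is connected, because a component with m districts has population within kh of mP. The support is therefore a spanning tree. Each entry is then, up to sign, a sum of county populations minus a sum of district populations. So if good indices i < i′ use the same tree, their sketches differ by at most

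$$(n+k)(i'-i)\|p-q\|_1+O(h+1).$$

Start at index 0 and jump to the last good index that uses the same tree. Step to the next good index, at a cost of O((h + 1)Λ), and repeat. No tree is used in two rounds, so there are O(1) rounds. The total change is at most $(n+k)P\|p-q\|_1+O((h+1)\Lambda)$. Dividing by P proves (1).

Pass to a subsequence on which $F_P$ converges at each point of a countable dense set of generic points. By (1), the limit extends to a d-continuous map on Ω. Each value has the required row and column sums. Each is also supported in connected sets $D_j$ with $\sum_j|D_j|\le n+k-1$, because this is a closed condition. So the map is an unnumbered selection. At a generic point its support has n + k − 1 edges and thus fills the sets $D_j$. Numbering it by Lemma 1 gives a contiguous selection. □

### 3.4. Building Stable Rules

Give each county-district pair a score $b_{cj}$. For p ∈ Ω, maximize $\sum b_{cj}z_{cj}$ over nonnegative matrices with row sums p and column sums one. After a small generic perturbation of the scores, this transportation problem always has a unique optimum. The optimum is supported on a forest and is continuous in p, so it is a selection. An exchange between two districts shows that

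$$u<_{jl}v\iff b_{uj}-b_{ul}>b_{vj}-b_{vl}. \tag{2}$$

One choice will be useful. Take linear orders $\pi_1,\dots,\pi_{k-1}$ of C and an index m. Put $b_{cj}=\sum_{i<j}M^{-|i-m|}\operatorname{rank}_{\pi_i}(c)$ with M large. Then, for j < l,

$$<_{jl}\ \text{ equals } \pi_i,\ \text{ where } i \text{ is the index in } \{j,\dots,l-1\} \text{ closest to } m. \tag{3}$$

Say that w *dominates* v for district j if $w<_{jl}v$ for every l ≠ j.

**Lemma 4.** *Suppose that, for each district j, there is a path $Q_j$ in G that is increasing or decreasing in each order $<_{jl}$. Suppose also that every county off $Q_j$ has a neighbor that dominates it for j. Then the selection is contiguous.*

*Proof.* Let A be j-closed. From any county of A, following dominating neighbors leads to $Q_j$ without leaving A. Moreover, $A\cap Q_j$ is a subpath, since a county between two others on $Q_j$ lies between them in every order $<_{jl}$. So A is connected. □

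## 4. Stability and Hamiltonian Paths

**Theorem 2 (Stability forces a Hamiltonian path).** *A county graph is k-stable for every k ≥ 2 if and only if it is traceable. In fact, it is traceable if it is k-stable for a single*

$$k>\prod_{\{u,v\}\notin E}\min\{\deg u,\deg v\},$$

*where the product is over pairs of distinct nonadjacent counties.*

*Proof.* If G has a Hamiltonian path, use it for every $\pi_i$ in (3) and every $Q_j$ in Lemma 4.

Conversely, take a contiguous selection. For each nonadjacent pair, name its members u and v so that deg u ≤ deg v. For each district j, the set $H_j(\{u,v\})$ is connected, so it contains a neighbor w of u. Record one such w as j's *witness* for the pair. By the bound on k, two districts j and l have the same witness for every pair.

Consider a nonadjacent pair u, v with common witness w. Since $w\in H_j(\{u,v\})$, it precedes at least one of u, v in $<_{jl}$. Since $w\in H_l(\{u,v\})$, it follows at least one of them, by (O1). So w lies strictly between them. Hence consecutive counties in $<_{jl}$ are always adjacent, and this order is a Hamiltonian path. □

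With many districts, no choice of rule improves on the bound n − 1, even if all counties are adjacent.

**Proposition 1.** *For every n there is $k_0$ such that, for all $k\ge k_0$ and all k-stable graphs with n counties, the least constant Λ in Definition 1 is n − 1.*

*Proof.* Theorem 1 gives the upper bound. Conversely, rules of sensitivity at most Λ yield a limiting selection with $d(z(p),z(q))\le\Lambda\|p-q\|_1/2$.

By Ramsey's theorem, for large k there are districts $j_1<\dots<j_{n-1}$ such that all orders $<_{j_aj_b}$ with a < b equal one order $c_1,\dots,c_n$. Keeping only these summands gives a mixed subdivision of $(n-1)\Delta_C$ (Santos 2005, Lemma 2.1). So at some p, these columns sum to (1/2, 1, …, 1, 1/2).

By Lemma 2, they fill the counties from left to right, so $j_a$ is half in $c_a$ and half in $c_{a+1}$. The support at p is thus a spanning tree. Moving a small mass δ from $c_1$ to $c_n$ changes each of these districts by δ, and for small δ no renumbering helps. Hence Λ ≥ n − 1. □

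### 4.1. Triangle-Free County Graphs

The bound in Theorem 2 is very large. Far fewer districts suffice for triangle-free graphs, such as those of square counties laid out on a grid. We first record two facts about any contiguous selection.

**(F1)** If v is dominated for district j, then a neighbor of v dominates it for j, because $H_j(\{v\})$ is connected. By (O1), different districts need different neighbors. So v is dominated for at most deg v districts.

**(F2)** Suppose that G has two leaves s and t. Initial and final segments of $<_{jl}$ are connected, so every county but the first and last has at least two neighbors. Thus s and t are the ends of every order. By (O2), we may number the districts so that $<_{jl}$ runs from s to t whenever j < l.

Let $U_j$ be the set of counties not dominated for j.

**Lemma 5.** *If G is triangle-free, then G contains a tree $\Sigma_j$ with vertex set $U_j$ such that, in every order $<_{jl}$, each vertex of $\Sigma_j$ except the first has exactly one earlier neighbor in $\Sigma_j$.*

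*Proof.* For nonempty $A\subseteq U_j$, write $H(A)=H_j(A)\cap U_j$. Join distinct $x,y\in U_j$ in $\Sigma_j$ when H(x, y) = {x, y}.

We first check that such a pair is an edge of G. Any third county $w\in H_j(\{x,y\})$ is dominated by a member of $U_j$, which must be x or y, say x. Since x does not dominate y, some order $<_{jl}$ has y < x < w, a contradiction. So {x, y} is j-closed and hence connected.

Next is the anti-exchange property. Let A = H(A), and let q, y be distinct members of $U_j\setminus A$. Then

$$q\in H(A\cup\{y\})\ \Longrightarrow\ y\notin H(A\cup\{q\}). \tag{4}$$

Indeed, some order puts q after all of A, and that order must put y after q.

For distinct $x,q\in U_j$, choose y ∈ H(x, q) ∖ {x} with H(x, y) minimal. By (4) with A = {x}, this y is a neighbor of x in $\Sigma_j$. Now fix an order $<_{jl}$. If q is earlier than x, so is y. Thus every vertex but the first has an earlier neighbor.

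Suppose that x has two earlier neighbors y and y′, chosen with H(x, y, y′) minimal. Suppose this set contains a fourth county q. By (4), we have y′ ∉ H(x, y, q) and y ∉ H(x, y′, q). So H(x, q) contains an earlier neighbor q′ of x other than y and y′. Then H(x, y, q′) is strictly smaller than H(x, y, y′), a contradiction.

Therefore H(x, y, y′) = {x, y, y′}. Since x comes after both y and y′, we get H(y, y′) = {y, y′}, which gives a triangle. So earlier neighbors are unique, and $\Sigma_j$ is a tree. □

**Theorem 3.** *Let G be triangle-free and k-stable, with maximum degree Δ. Then G is traceable in each of the following cases.*

1. *G has two leaves and k ≥ 2Δ − 1.*
2. $k>\sum_{v\in C}\left(\deg v+\binom{\deg v}{3}\right)$.

*Proof.* For (1), number the districts as in (F2). We show that consecutive counties u, v in $<_{1k}$ are adjacent. If one of them is s or t, they form an initial or final segment, which is connected.

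Otherwise, both are dominated by s for district 1 and by t for district k. By (F1), there are at most 2Δ − 2 districts for which u or v is dominated. So $u,v\in U_j$ for some j with 1 < j < k.

The tree $\Sigma_j$ contains s and t, since each is first in some order $<_{jl}$. By Lemma 5, $<_{jl}$ orients the tree away from s when l > j and away from t when l < j. An edge off the s–t path would have the same orientation in both cases, so one of its ends would dominate the other. Therefore $\Sigma_j$ is an s–t path.

This path is increasing in $<_{1j}$ and in $<_{jk}$, and hence in $<_{1k}$ by (O2). So u and v are consecutive on it, and they are adjacent.

For (2), (F1) shows that at most $\sum_v\deg v$ districts have $U_j\ne C$. Also, two trees $\Sigma_j$ and $\Sigma_l$ cannot share three edges at a county v. By Lemma 5, at most one of the three neighbors could precede v in $<_{jl}$, and at most one could follow it. So at most $\sum_v\binom{\deg v}{3}$ trees have a vertex of degree three or more. Any remaining $\Sigma_j$ is a Hamiltonian path. □

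### 4.2. Sharpness

The bound 2Δ − 1 cannot be lowered. With triangles, no bound depending only on the degree is possible.

**Proposition 2.**

1. *For each Δ ≥ 3, some planar bipartite graph with two leaves and maximum degree Δ is (2Δ − 2)-stable but not traceable.*
2. *For each k ≥ 2, some planar graph with two leaves, 2k + 2 counties, and maximum degree at most five is k-stable but not traceable.*

*Proof.* For (1), put m = Δ − 1 and k = 2m. Take paths $y_{-2m},\dots,y_{-1}$ and $y_1,\dots,y_{2m}$. Add a county u adjacent to $y_{-1},y_1,y_3,\dots,y_{2m-1}$, and a county v adjacent to $y_1,y_{-1},y_{-3},\dots,y_{-(2m-1)}$. Drawing u above the paths and v below shows planarity. The graph is bipartite with sides of sizes 2m and 2m + 2, so it is not traceable.

Let $\pi_m$ list the y's in order, with v, u inserted between $y_{-1}$ and $y_1$. For 1 ≤ r < m, obtain $\pi_{m+r}$ from $\pi_m$ by moving u to just after $y_{2r-1}$. Obtain $\pi_{m-r}$ from $\pi_m$ by moving v to just before $y_{-(2r-1)}$. Apply (3).

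Consider district j = m + r, where 1 ≤ r ≤ m. The orders $<_{ij}$ with i < j are among $\pi_m,\dots,\pi_{m+r-1}$, and they put u before $y_{2r-1}$. The orders $<_{jl}$ with l > j equal $\pi_{m+r}$, which puts u after it. So $y_{2r-1}$ dominates u for j. The path through v and all the y's is increasing in all these orders. Districts j ≤ m are symmetric, so Lemma 4 applies.

For (2), take a path $x_1,\dots,x_k$ and counties $t_0,\dots,t_{k+1}$, and join $x_a$ to $t_{a-1},t_a,t_{a+1}$. Drawing the t's alternately above and below the path shows planarity. The k + 2 counties $t_a$ are pairwise nonadjacent, so the graph is not traceable.

Let $\pi_i$ list the blocks $\{t_0\},\{t_1,x_1\},\dots,\{t_k,x_k\},\{t_{k+1}\}$ in order, with $x_a$ before $t_a$ exactly when a ≤ i. Apply (3) with any m. A closed set contains every block strictly between two of its members. Since $x_a$ is adjacent to every other county in its own and neighboring blocks, a disconnected closed set must equal some $\{t_a,t_{a+1}\}$. But $H_j(\{t_a,t_{a+1}\})$ contains $x_a$ if j ≤ a and contains $x_{a+1}$ if j > a. So the selection is contiguous. □

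### 4.3. Always Possible, Never Stable

Theorems 2 and 3 would say little if every nontraceable graph simply needed more than k − 1 splits for some census. This is not the case.

**Proposition 3.** *If G has an edge uv such that G − u and G − v are both traceable, then for every k, every census has a sketch with h = 0 and at most k − 1 splits.*

*Proof.* Form districts inside single counties until each county c has a remainder $r_c\in\{1,\dots,P\}$. Each such district costs one split. Let k′ districts remain, and assume by symmetry that $r_v\le r_u$.

If $r_u+r_v>P$, form one district from the remainder of v and $P-r_v$ people of u. Fill the other districts from left to right along G − v. This costs at most 1 + (k′ − 2) splits.

Otherwise, add v's remainder to u and fill the districts from left to right along G − v, using at most k′ − 1 splits. The merged county has at most P people, so it meets at most two districts. One of them takes at least $(r_u+r_v)/2\ge r_v$ of its people. Give that district the remainder of v in place of $r_v$ of them, keeping its possibly empty piece of u. This adds no split. □

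**Corollary 1.** *There is a planar county graph of maximum degree three with the following properties. For every k, every census has a sketch with h = 0 and at most k − 1 splits. Yet for each k ≥ 5, there is γ > 0 such that every rule has sensitivity at least γP/(h + 1).*

*Proof.* Thomassen (1981) constructs a planar cubic graph B that is not Hamiltonian, although B − x is Hamiltonian for every vertex x. It has no triangle xyw. Otherwise, a Hamiltonian cycle of B − x would use yw and could be extended through x.

Fix an edge uv, and take Hamiltonian cycles of B − u and B − v. They share an edge ab, because 2(|V(B)| − 1) > 3|V(B)|/2. Form G by deleting ab and attaching one new leaf to a and another to b. Then G − u and G − v are traceable, but G is not. Apply Proposition 3, Theorem 3(1), and Theorem 1. □

## 5. Results for Few Districts

A *bipolar order* of G is an order of C whose initial and final segments are all connected.

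**Theorem 4.**

1. *G is 2-stable if and only if it has a bipolar order.*
2. *Every 3-connected planar graph is 3-stable.*
3. *For each fixed k ≥ 3, deciding whether a planar graph is k-stable is NP-hard.*

*Proof.* For (1), the closed sets are the initial and final segments of $<_{12}$, and (3) realizes any order.

For (2), the region vectors of a Schnyder wood have the following property (Felsner 2001). There are counties $a_1,a_2,a_3$ and vectors $b_c\in\mathbb Z^3$ such that each $c\ne a_j$ has a neighbor w with $b_{wj}>b_{cj}$ and $b_{wl}\le b_{cl}$ for both l ≠ j. Use these vectors as scores. By (2), w dominates c for j, and a small perturbation preserves this. Apply Lemma 4 with $Q_j=\{a_j\}$.

For (3), we first show that a k-stable graph with two leaves s, t has an s–t path through all counties of degree two. Number the districts as in (F2), and put

$$I(a,b)=\{x:\ a\le_{12}x\ \text{ and }\ x\le_{2k}b\},\qquad W=\{v:\ I(v,v)=\{v\}\}.$$

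Each nonempty I(a, b) is 2-closed and hence connected. The set W contains s and t, and the orders $<_{12}$ and $<_{2k}$ agree on it. The relation y ∈ I(x, x) is a partial order, so every I(x, x) meets W.

Let u, v be consecutive in W, and let x ∈ I(u, v). Then I(x, x) ⊆ I(u, v), so I(x, x) contains u or v. This forces x = u or x = v. So u and v are adjacent, and W forms an s–t path.

A county v ∉ W has a neighbor in I(v, v). By (F1), it also has neighbors dominating it for districts 1 and k. Their positions relative to v in $<_{12}$, $<_{2k}$, and $<_{1k}$ show that these three neighbors are distinct. So W contains every county of degree two.

We now reduce from Hamiltonian cycle in planar cubic graphs, which is NP-hard (Garey et al. 1976). Given such a graph B, fix a vertex x. Replace every other vertex by a five-cycle (a, y, m, b, c) with chord cy, attaching its three edges at a, b, and c. The county m has degree two. Each pair of attachment points is joined by a path covering the gadget:

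$$(a,c,y,m,b),\qquad(a,y,m,b,c),\qquad(b,m,y,a,c).$$

Let $q_1,q_2,q_3$ be the neighbors of x. Replace x by x′, adjacent to $q_1,q_2$, and x″, adjacent to $q_2,q_3$. Attach a leaf s to x′ and a leaf t to x″. The resulting graph G is planar.

If B is Hamiltonian, then G is traceable and hence k-stable. If G is k-stable, some s–t path visits every gadget. Removing the leaves and identifying x′ with x″ turns it into a cycle, which uses exactly two of the three edges leaving each gadget. Contracting the gadgets gives a Hamiltonian cycle of B. □

## 6. Conclusion and Future Work

A state can keep to k − 1 county splits stably, for every number of districts, exactly when its counties can be listed along a path. Without such a path, and with enough districts, any rule that keeps to the budget under exact population equality must sometimes redraw a constant fraction of the state because one person moved. This can happen even when the budget is always attainable.

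These are worst-case results over all censuses. We do not claim that an actual census lies near such a jump, and we have not estimated γ. Our positive results concern sketches, so turning them into block-level plans is a separate task.

Three questions remain open. The first is how many districts force a Hamiltonian path in a general n-county graph. Proposition 2 shows that n/2 − 1 can be too few, while Theorem 2 gives only $2^{O(n^2\log n)}$. The second is how many extra splits restore stability on a nontraceable graph. The third is what a rule can gain by consulting the previous plan as well as the current census.
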